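# A short convergence proof for stochastic approximation with diagonal positive-definite matrices and fixed point constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of Iiduka's convergence theorem for an Adam-type method that minimizes a convex expectation over a fixed point set. The proof tracks the gap between the squared distance to a feasible point and an a priori bound on that squared distance. For this potential, changes of metric and of step-size both have the favorable sign, so neither creates an error term. One scalar inequality results. Summing it with weights bounds the objective error, and summing it without weights bounds the fixed point residual, with half the original leading constant. The constant and diminishing step-size theorems follow by averaging.

**MSC:** 65K05; 65K15; 90C15

**Keywords:** Adaptive learning rate; Convex stochastic optimization; Fixed point; Potential function; Quasinonexpansive mapping

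## 1 Introduction

AdaGrad [1], Adam [2], and AMSGrad [3] rescale a stochastic subgradient step by a diagonal matrix. In constrained problems, they also project onto the feasible set, which can be expensive. Iiduka [4, Algorithm 1] treated feasible sets given as fixed point sets by combining such a step with a Krasnosel'skiĭ–Mann step [5, 6]. The main result there [4, Theorem 5.1] bounds the expected objective error and the mean squared fixed point residual.

The proof in [4] tracks the squared distance to a feasible point. Since the norm changes at every iteration, these distances do not telescope. The resulting drift is estimated by summation by parts, and it has to be controlled again for each step-size rule. The residual is assembled from two separately estimated sums.

Our first contribution is a one-step inequality that has no drift term and only one residual term (Lemma 4.1). Each estimate of the main theorem follows from it by a direct summation (Theorem 5.1). Two slips in the original statement are corrected in Remark 5.1, where examples show that the corrections are necessary. Our second contribution is to obtain the remaining convergence results of [4] from the same computation (Theorems 5.2 and 5.3 and Corollary 5.1). No result of [4] is used in the proofs.

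## 2 Mathematical preliminaries

For a symmetric positive-definite matrix $H$, put $\|u\|_H^2:=\langle u,Hu\rangle$. Write $P_{C,H}$ for the projection in this norm onto a nonempty closed convex set $C\subset\mathbb R^N$. We use two textbook facts [7, Corollary 2.14, Proposition 4.8]: for $u,w,z\in\mathbb R^N$, $\alpha\in\mathbb R$, and $p\in C$,

$$\|\alpha u+(1-\alpha)w\|_H^2=\alpha\|u\|_H^2+(1-\alpha)\|w\|_H^2-\alpha(1-\alpha)\|u-w\|_H^2,\tag{1}$$

$$\|P_{C,H}(z)-p\|_H^2\le\|z-p\|_H^2-\|z-P_{C,H}(z)\|_H^2\le\|z-p\|_H^2.\tag{2}$$

A mapping $Q\colon\mathbb R^N\to\mathbb R^N$ is *nonexpansive* in the $H$-norm if $\|Q(u)-Q(w)\|_H\le\|u-w\|_H$ for all $u,w$. It is *quasinonexpansive* if this holds whenever $w$ belongs to its fixed point set $\mathrm{Fix}(Q)$. Inequalities between random variables are meant almost surely.

## 3 Convex stochastic optimization problem over fixed point set

The setting and the labels of the hypotheses follow [4].

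**Problem 3.1** The data satisfy the following conditions.

- (A0) $\mathsf H_k=\mathsf{diag}(h_{k,i})$ with $h_{k,i}>0$, for $k\ge0$.
- (A1) $Q_k:=Q_{\mathsf H_k}$ is quasinonexpansive in the norm $\|\cdot\|_k:=\|\cdot\|_{\mathsf H_k}$. The feasible set $X:=\bigcap_k\mathrm{Fix}(Q_k)$ is nonempty and lies in a closed convex set $C$.
- (A2) $f(\cdot)=\mathbb E[F(\cdot,\xi)]$ is a finite convex function on $\mathbb R^N$.

Minimize $f$ over $X$. The solution set $X^\star$ is assumed nonempty, and $f^\star$ denotes the optimal value.

The objective is accessed through an oracle $\mathsf G$.

- (C1) The samples $\xi_0,\xi_1,\ldots$ are independent copies of $\xi$.
- (C2) $\mathsf g(x):=\mathbb E[\mathsf G(x,\xi)]$ is a subgradient of $f$ at $x$.
- (C3) $\mathbb E\|\mathsf G(x,\xi)\|^2\le M^2$ for $x\in C$. As in [4], this bound is also understood to hold at the initial point.

### 3.1 Related analyses

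The standard treatment of varying step-sizes and metrics is the summation by parts of Zinkevich [8], used coordinatewise in [1, 3, 4]. Variable metric quasi-Fejér monotonicity [9] instead admits summable perturbations. Potential-function proofs for first-order methods are surveyed in [10]. Our potential exploits the same boundedness and monotonicity as the argument of [8]. We know of no reference for it, although so elementary a device may well have been used before.

Extracting a residual from (1) is the classical Krasnosel'skiĭ–Mann argument [7, Chap. 5]. It also appears in the work of Iiduka and Sakai [11, (2.6)], which concerns a different update on product manifolds. Kwon [12] derives residual bounds from regret bounds for deterministic fixed point problems. Our treatment of the oracle is the usual one [13], and our estimate of the momentum term is that of [4]. For projected Adam-type methods, a finer treatment of momentum is given in [14].

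## 4 The algorithm and a one-step inequality

**Algorithm 1** ([4]) Choose $x_0,m_{-1}\in\mathbb R^N$ and deterministic $\alpha_k,\beta_k\in(0,1)$ and $\lambda_k\in(0,1]$. For $k\ge0$, put $\mathsf G_k:=\mathsf G(x_k,\xi_k)$ and

$$
\begin{aligned}
m_k&:=\beta_km_{k-1}+(1-\beta_k)\mathsf G_k,\\
y_k&:=Q_k(x_k-\lambda_k\mathsf H_k^{-1}m_k),\\
x_{k+1}&:=P_{C,\mathsf H_k}\big(\alpha_kx_k+(1-\alpha_k)y_k\big).
\end{aligned}
$$

The matrix $\mathsf H_k$ may depend on $\xi_0,\ldots,\xi_k$. The following hypotheses are also taken from [4], where the last one is condition (30).

- (A3) There is a constant $h_\star$ with $h_{k,i}^{-1/2}\le h_\star$ for all $k,i$.
- (A4) $C$ is bounded.
- (A5) $h_{k+1,i}\ge h_{k,i}$ for all $k\ge1$ and all $i$.

Fix $p\in X$. By (A4), there is a constant $D$ with $(x_{k,i}-p_i)^2\le D$ for all $k\ge1$ and all $i$; any such constant may be used. Put

$$\tilde M:=\max\{\|m_{-1}\|,M\},\qquad T_k:=\mathbb E[D\operatorname{tr}\mathsf H_k],\qquad\gamma_k:=(1-\alpha_k)(1-\beta_k)\lambda_k,$$

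$$\Delta_k:=\mathbb E[f(x_k)-f(p)],\qquad\varepsilon_k:=\frac{2\tilde M\sqrt{DN}\,\beta_k+h_\star^2\tilde M^2\lambda_k}{2(1-\beta_k)}.$$

The potential is $V_0:=0$ and, for $k\ge1$,

$$V_k:=\sum_{i=1}^Nh_{k,i}\big\{D-(x_{k+1,i}-p_i)^2\big\}=D\operatorname{tr}\mathsf H_k-\|x_{k+1}-p\|_k^2.$$

Its summands are nonnegative, so $v_k:=\mathbb E[V_k]$ lies in $[0,T_k]$.

**Lemma 4.1** *Assume (A0)–(A5) and (C1)–(C3). If $k\ge1$ and $T_k<\infty$, then*

$$\alpha_k(1-\alpha_k)\,\mathbb E\|x_k-y_k\|_k^2+2\gamma_k(\Delta_k-\varepsilon_k)\le v_k-v_{k-1}.\tag{3}$$

*Proof* Raising the weights in $V_{k-1}$ to $h_{k,i}$ can only increase it, so $V_{k-1}\le D\operatorname{tr}\mathsf H_k-\|x_k-p\|_k^2$. This also holds for $V_0=0$. Hence

$$
\begin{aligned}
V_k-V_{k-1}&\ge\|x_k-p\|_k^2-\|x_{k+1}-p\|_k^2\\
&\ge(1-\alpha_k)\big\{\alpha_k\|x_k-y_k\|_k^2+\|x_k-p\|_k^2-\|y_k-p\|_k^2\big\}\\
&\ge(1-\alpha_k)\big\{\alpha_k\|x_k-y_k\|_k^2+2\lambda_k\langle m_k,x_k-p\rangle-\lambda_k^2h_\star^2\|m_k\|^2\big\}.
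\end{aligned}\tag{4}
$$

The second line uses (2) and (1). The third expands the right side of $\|y_k-p\|_k^2\le\|x_k-p-\lambda_k\mathsf H_k^{-1}m_k\|_k^2$, which holds by (A1), and uses $\|\mathsf H_k^{-1}m_k\|_k\le h_\star\|m_k\|$, which holds by (A3).

Since $\xi_k$ is independent of $x_k$, we have $\mathbb E\|\mathsf G_k\|^2\le M^2$ and $\mathbb E\langle\mathsf G_k,x_k-p\rangle=\mathbb E\langle\mathsf g(x_k),x_k-p\rangle\ge\Delta_k$. Each $m_j$ is a convex combination of $m_{-1},\mathsf G_0,\ldots,\mathsf G_j$ with deterministic weights, so $\mathbb E\|m_j\|^2\le\tilde M^2$. Together with $\|x_k-p\|\le\sqrt{DN}$, these facts give

$$\mathbb E\langle m_k,x_k-p\rangle\ge(1-\beta_k)\Delta_k-\beta_k\tilde M\sqrt{DN}.$$

Taking expectations in (4) now yields (3). □

## 5 Convergence analyses and comparisons

### 5.1 Convergence analyses of Algorithm 1

Let $\tilde x_n:=\frac1n\sum_{k=1}^nx_k$. Let $\hat M$ be any real upper bound for $\sup_{k\ge1}\mathbb E[f(p)-f(x_k)]$. This supremum is finite because $f$ is continuous and $C$ is compact. Put

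$$e_k:=2\hat M(1-\beta_k)\lambda_k+2\tilde M\sqrt{DN}\,\beta_k\lambda_k+h_\star^2\tilde M^2\lambda_k^2,\qquad S_n:=T_n+\sum_{k=1}^n(1-\alpha_k)e_k.$$

**Theorem 5.1** *Assume (A0)–(A5) and (C1)–(C3). Let $0<c\le\alpha_k\le a<1$, $\beta_k\le b<1$, and $\gamma_{k+1}\le\gamma_k$ for $k\ge1$. Put $\tilde a:=1-a$, $\tilde b:=1-b$, $\tilde c:=1-c$, and $\kappa:=1/\tilde a+1/c$. The following hold for every $n\ge1$.*

*(i) If $p\in X^\star$, then*

$$\mathbb E[f(\tilde x_n)-f^\star]\le\frac{T_n}{2\tilde a\tilde bn\lambda_n}+\frac{\tilde M\sqrt{DN}}{\tilde bn}\sum_{k=1}^n\beta_k+\frac{h_\star^2\tilde M^2}{2\tilde bn}\sum_{k=1}^n\lambda_k.\tag{5}$$

*(ii) Assume also (A1)′: each $Q_k$ is nonexpansive in $\|\cdot\|_k$. Then, for any $p\in X$,*

$$\frac1n\sum_{k=1}^n\mathbb E\|x_k-Q_k(x_k)\|_k^2\le\frac{2\kappa S_n}{n}+\frac{2h_\star^2\tilde M^2}{n}\sum_{k=1}^n\lambda_k^2.\tag{6}$$

*Proof* We may assume that $T_n<\infty$, so that (3) holds for $1\le k\le n$.

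(i) Drop the first term of (3) and divide by $\gamma_k$. Since $v_0=0$, $v_{k-1}\ge0$, and $(\gamma_k)$ is nonincreasing,

$$2(\Delta_k-\varepsilon_k)\le\frac{v_k}{\gamma_k}-\frac{v_{k-1}}{\gamma_{k-1}},\qquad\text{so}\qquad\sum_{k=1}^n\Delta_k\le\frac{T_n}{2\gamma_n}+\sum_{k=1}^n\varepsilon_k.\tag{7}$$

Convexity of $f$, with $\gamma_n\ge\tilde a\tilde b\lambda_n$ and $1-\beta_k\ge\tilde b$, gives (5).

(ii) We have $2\gamma_k(\varepsilon_k-\Delta_k)\le2\gamma_k(\varepsilon_k+\hat M)=(1-\alpha_k)e_k$ and $\frac1{\alpha_k(1-\alpha_k)}=\frac1{\alpha_k}+\frac1{1-\alpha_k}\le\kappa$. Summing (3) therefore gives

$$\sum_{k=1}^n\mathbb E\|x_k-y_k\|_k^2\le\kappa S_n.$$

By (A1)′, $\|y_k-Q_k(x_k)\|_k\le\lambda_kh_\star\|m_k\|$. Thus $\mathbb E\|x_k-Q_k(x_k)\|_k^2\le2\,\mathbb E\|x_k-y_k\|_k^2+2h_\star^2\tilde M^2\lambda_k^2$, and (6) follows. □

**Remark 5.1** (Relation to the original statement) The bounds on $\alpha_k$ and $\beta_k$ are equivalent to the limit conditions in [4, (29)], and (5) is the first estimate of [4, Theorem 5.1]. If $\hat M\ge0$, then $0\le(1-\alpha_k)e_k\le\tilde ce_k$. The right side of (6) is then at most

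$$4\kappa\left\{\frac{T_n}n+\frac{2\tilde c\hat M}n\sum_{k=1}^n(1-\beta_k)\lambda_k+\frac{2\tilde c\tilde M\sqrt{DN}}n\sum_{k=1}^n\beta_k\lambda_k\right\}+(4\kappa\tilde c+2)\frac{h_\star^2\tilde M^2}n\sum_{k=1}^n\lambda_k^2,\tag{8}$$

even with $2\kappa$ in place of $4\kappa$. Expression (8) is the second estimate proved in [4]. Two details of its statement there need correction.

(a) *The sign of $\hat M$.* The step leading to [4, (38)] tacitly uses $\hat M\ge0$. Estimate (6) holds for either sign, but (8) can be negative if $\hat M<0$.

To see this, take $N=1$, $\mathsf H_k=1$, $C=X=[0,1]$, $Q_k=P_{C,1}$, $f(t)=t$, $\mathsf G\equiv1$, $x_0=m_{-1}=1$, and $p=0$. Thus we can take $\tilde M=h_\star=1$ and $D\le1$. Let $\beta_k=0.1$, $\lambda_k=0.1(0.99)^k$, $\alpha_0=c=0.5$, and $\alpha_k=a=0.99$ for $k\ge1$. Then $x_k\ge1-\sum_{j\ge0}(1-\alpha_j)\lambda_j>1/2$. The least $\hat M$ is therefore at most $-1/2$, which gives $e_k\le-0.6\lambda_k$. With $s_n:=\sum_{k=1}^n\lambda_k\to9.9$, expression (8) is at most $\{408(1-0.3s_n)+0.2s_n\}/n$. This is negative for large $n$.

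(b) *A misprint.* In our copy of [4], the statement has $\hat M\sqrt{DN}$ where its proof and (8) have $\tilde M\sqrt{DN}$. The former version is false.

Take $N=2$, $\mathsf H_k=I$, $C=[0,1]\times\{0\}$, $f\equiv0$, $\mathsf G\equiv0$, and $x_0=-m_{-1}=(1,0)$. Let $Q_k$ be the rotation about the origin through an angle with cosine $200/201$. Then $X=\{0\}$, and we can take $\hat M=0$ and $\tilde M=h_\star=D=1$. Let $n=10^4$, $\alpha_k=1/2$, $\lambda_k=1/100$, and $\beta_k=2^{-1/n}$. By induction, the first coordinate of $y_k$ is at least $1$ and $x_{k+1}=(1,0)$ for $k<n$. The mean squared residual is therefore $2/201$, which exceeds the misprinted bound $32/n+10^{-3}$.

In the rest of Sect. 5.1, we keep the general hypotheses of Theorem 5.1, take $p\in X^\star$, and add the condition [4, (40)]:

$$\sup_n\mathbb E[\operatorname{tr}\mathsf H_n]<\infty.\tag{9}$$

The step-size theorems of [4] also concern the two terms of

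$$\rho_k:=\alpha_k\mathbb E\|x_{k+1}-x_k\|_k^2+(1-\alpha_k)\mathbb E\|x_{k+1}-y_k\|_k^2.$$

By (1), $\rho_k$ equals the first term of (3) plus $\mathbb E\|x_{k+1}-\alpha_kx_k-(1-\alpha_k)y_k\|_k^2$. The latter is exactly the term of (2) that was discarded in (4). Hence (3) remains true with $\rho_k$ as its first term, and summation gives

$$\sum_{k=1}^n\rho_k\le S_n.\tag{10}$$

#### 5.1.1 Constant step-size rule

The next statement contains [4, Theorem 5.2].

**Theorem 5.2** *Let $(\alpha_k,\beta_k,\lambda_k)\equiv(\alpha,\beta,\lambda)$, and write $e$ and $\varepsilon$ for the constant values of $e_k$ and $\varepsilon_k$. Then $e\ge0$ and*

$$\liminf_{n\to\infty}\mathbb E\|x_{n+1}-x_n\|_n^2\le\frac{1-\alpha}\alpha e,\qquad\liminf_{n\to\infty}\mathbb E\|x_{n+1}-y_n\|_n^2\le e,$$

$$\liminf_{n\to\infty}\mathbb E[f(x_n)-f^\star]\le\varepsilon,\qquad\mathbb E[f(\tilde x_n)-f^\star]\le\varepsilon+\mathcal O(1/n).$$

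*Under (A1)′, the left side of (6) is at most $2e/\alpha+2h_\star^2\tilde M^2\lambda^2+\mathcal O(1/n)$.*

*Proof* The lower limit of a sequence is at most the lower limit of its averages. Thus (10) gives $0\le\liminf_n\rho_n\le(1-\alpha)e$, and (7) gives $\liminf_n\Delta_n\le\varepsilon$. The other claims are (5) and (6) with $c=a=\alpha$ and $b=\beta$. □

#### 5.1.2 Diminishing step-size rule

The next statement contains [4, Theorem 5.3].

**Theorem 5.3** *Assume one of the following:*

- *(a) $\sum_k\lambda_k=\infty$ and $\sum_k(\lambda_k^2+\beta_k\lambda_k)<\infty$;*
- *(b) $n\lambda_n\to\infty$ and $\frac1n\sum_{k=1}^n(\lambda_k+\beta_k)\to0$.*

*Then*

$$\liminf_{n\to\infty}\mathbb E\|x_{n+1}-x_n\|_n=\liminf_{n\to\infty}\mathbb E\|x_{n+1}-y_n\|_n=0,\qquad\liminf_{n\to\infty}\mathbb E[f(x_n)-f^\star]\le0.$$

*Under (A1)′, the left side of (6) is bounded by (8) and tends to $0$, and $\liminf_n\mathbb E\|x_n-Q_n(x_n)\|_n=0$. Under (b), the right side of (5) tends to $0$.*

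*Proof* Under either condition, $\frac1n\sum_{k=1}^n\lambda_k\to0$. Since $e_k=\mathcal O(\lambda_k)$, we get $S_n/n\to0$. The limits involving norms now follow from (10), (6), and Jensen's inequality.

Under (a), $\sum_k\gamma_k\varepsilon_k<\infty$. By (3), the partial sums of $\sum_k\gamma_k\Delta_k$ are then bounded above, while $\sum_k\gamma_k=\infty$. Under (b), the bound on $\sum_{k=1}^n\Delta_k$ in (7) is $o(n)$, and the right side of (5) tends to $0$. In both cases $\liminf_n\Delta_n\le0$. This also forces $\hat M\ge0$, so (8) applies. □

Because (4) holds along each sample path, it also yields the almost sure assertion of [4, Corollary 5.3].

**Corollary 5.1** *Let $\lambda_k=k^{-\eta}$ for $k\ge1$, where $\eta\in[1/2,1)$, and let $\sum_k\beta_k<\infty$. Then $\mathbb E[f(\tilde x_n)-f^\star]\le\mathcal O(n^{\eta-1})$. Under (A1)′, the left side of (6) is $\mathcal O(n^{-\eta})$. If $X=C$, then with probability one all accumulation points of $(\tilde x_n)$ lie in $X^\star$.*

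*Proof* The rates follow from (5), (6), and $\sum_{k=1}^nk^{-\eta}=\mathcal O(n^{1-\eta})$. For the last claim, put

$$U_k:=\langle\mathsf g(x_k)-\mathsf G_k,x_k-p\rangle,\qquad Z_k:=\frac{2\sqrt{DN}\,\beta_k\|m_{k-1}\|+h_\star^2\lambda_k\|m_k\|^2}{2(1-\beta_k)}.$$

By (4) and the subgradient inequality, $2\gamma_k\{f(x_k)-f^\star-U_k-Z_k\}\le V_k-V_{k-1}$. Summing as in (7) gives

$$f(\tilde x_n)-f^\star\le\frac{D\operatorname{tr}\mathsf H_n}{2n\gamma_n}+\frac1n\sum_{k=1}^n(U_k+Z_k).$$

By (A5), (9), and monotone convergence, $\sup_n\operatorname{tr}\mathsf H_n$ is almost surely finite. Since $n\gamma_n\to\infty$, the first term tends to $0$.

The $U_k$ are martingale differences with $\mathbb E[U_k^2]\le DNM^2$. Thus the partial sums of $\sum_kU_k/k$ form an $L^2$-bounded martingale, which converges almost surely [15, Chap. 12]. The nonnegative series $\sum_kZ_k/k$ also converges almost surely, since its mean is at most $\sum_k\varepsilon_k/k<\infty$. Kronecker's lemma states that convergence of $\sum_kw_k/k$ implies $\frac1n\sum_{k=1}^nw_k\to0$, so the second term tends to $0$ as well.

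Hence $\limsup_nf(\tilde x_n)\le f^\star$ almost surely. The claim follows because $\tilde x_n$ lies in the closed set $C=X$ and $f$ is continuous. □

### 5.2 Comparison with the existing proof

The only earlier proof of Theorem 5.1 known to us is that of [4]. The present proof consists of Lemma 4.1 and the two summations that follow the theorem. The table lists the steps that it removes. Equation numbers in the middle column refer to [4].

| Task | Proof in [4] | Present proof |
|---|---|---|
| Changing metrics and step-sizes | Summation by parts with matrix square roots, (32)–(35), repeated for the residual | Nonnegativity of the summands of $V_k$ |
| Fixed point residual | Two sums, (38) and (39), joined by two triangle inequalities | One sum and one triangle inequality, giving $2\kappa$ instead of $4\kappa$ |
| Constant step-sizes | A drift estimate and proofs by contradiction, (46)–(50) | Averaging |
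| Diminishing step-sizes | A case distinction and subsequences, (55)–(57) | Averaging |

## 6 Conclusion

We reproved the main theorem of [4] from the single inequality (3), under the original hypotheses and with a smaller residual bound. The simplification comes from the potential $D\operatorname{tr}\mathsf H_k-\|x_{k+1}-p\|_k^2$, which is nonnegative and increases with the metric. The same computation covers constant and diminishing step-sizes and, when $X=C$, shows that the accumulation points of the averaged iterates are almost surely optimal.
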